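\documentclass[12pt, a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Randomisation and the Spectrum of the Network in Locally Anonymous Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a locally anonymous game, each payoff is an arbitrary $[0,1]$-valued function of the player's own action and of how many of her neighbours take each of $k$ actions. We determine how much randomisation the approximate equilibria of such games require in the worst case. Fix $k$ and consider undirected networks whose degrees are within a constant factor of $d\to\infty$. Suppose that the eigenvalues of the adjacency matrix, divided by $\sqrt d$, have a limiting distribution $\mu$. If $k$ is odd or the networks are bipartite, then, as the approximation error tends to zero, the average player must use exactly $(k-1)(1-\mu(\{0\}))$ actions beyond her first with non-negligible probability. In the remaining case the coefficient lies between $k-2$ and $k-1$. Hence, for $k\geq3$, small trembles purify almost all the players in every game if and only if $\mu$ is concentrated at zero. For vertex-transitive networks and fixed $k\geq 3$ we also find, up to a logarithmic factor, the least error with which uniform trembles purify all the players.
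\end{abstract}

\section{Introduction}
A purification theorem says that the players of a large game can reach an equilibrium, or nearly so, without randomising. The first such theorem for anonymous games is due to Schmeidler \cite{schmeidler}, who considered a continuum of players. Its finite counterparts \cite{rashid,kalai,as} assume that the payoffs are continuous in the behaviour of the population. Peretz, Schreiber and Schulte-Geers \cite{pss} showed that trembles can replace continuity. If each player picks a uniformly random action with probability $\delta$, then every $n$-player $k$-action anonymous game acquires a Lipschitz constant $\mathcal O(\sqrt{k/(\delta n)})$. They deduced that every such game has an $\mathcal O(kn^{-1/3})$-Nash equilibrium in perturbed pure strategies.

How much anonymity does this phenomenon need? Suppose that each person chooses one of three caf\'es and cares only about how many of her $d$ friends choose each one. Trembles still make the Lipschitz constant small, of order $(\delta d)^{-1/2}$, whatever the friendship network is. However, they blur each count by only about $\sqrt{\delta d}$, whereas replacing $d$ mixed strategies by their realisations may move it by $\sqrt d$. The Lipschitz constant therefore cannot settle the question. Indeed, two societies with the same $d$ can behave in opposite ways. If the society is a union of cliques, nobody needs to do more than tremble. If it is a hypercube, we shall see that for some preferences nearly everybody must randomise over all three caf\'es in every sufficiently accurate equilibrium.

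Our main result is that the spectrum of the network decides between these two behaviours and measures everything in between (Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:limit}). Count the actions that each player uses with non-negligible probability, less one, and sum over the players. Assume that the degrees are large and comparable. For the worst game and its most economical approximate equilibrium, the sum is, up to $o(n)$, equal to $k-1$ times the number of eigenvalues that are not negligible relative to $\sqrt d$. This holds when $k$ is odd or the network is bipartite. Otherwise we place the coefficient between $k-2$ and $k-1$, so for two actions on a non-bipartite network we have only the upper bound. The upper bound uses the uniform trembles of \cite{pss}. The lower bound applies to all mixed strategies, and so no other kind of tremble, even one tailored to the game, can avoid it.

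We then ask how fast purification emerges when \emph{every} player is to use a perturbed pure strategy. Let $\theta$ be the mean absolute eigenvalue divided by $\sqrt d$. For vertex-transitive networks and fixed $k\geq3$, the optimal error is $\theta^{2/3}$ up to a factor logarithmic in $1/\theta$ (Theorem~\ref{thm:rate}). The same theorem shows that the rate $n^{-1/3}$ of \cite{pss} cannot be improved for any fixed $k\geq3$.

The closest earlier work on networks is that of Azrieli and Shmaya \cite{as}. They obtain pure approximate equilibria when neighbourhoods are large and payoffs are Lipschitz in the empirical distribution of the neighbours' actions. They also construct, from a random sign matrix, a game with Lipschitz constant $\mathcal O(n^{-1/2})$ that has no pure approximate equilibrium. Our lower bounds borrow the zero-sum structure of that example, but they have to work on a prescribed network. Recent papers on heterogeneous network games \cite{csz,pcz} study exact pure equilibria for particular types of players, such as conformists and rebels. We know of no earlier result that determines the necessary amount of randomisation from the network.

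Several other ideas come from earlier work. That few linear statistics call for little randomisation goes back to Rashid \cite{rashid} and, for two-player games of low rank, to Lipton, Markakis and Mehta \cite{lmm}. Their rounding arguments preserve means. This is not enough here, because removing randomisation also changes the variances of the counts, and the payoffs may be sensitive to them. We instead approximate all the payoffs uniformly by a map whose image has low dimension, and then use a genericity argument in the spirit of Harsanyi \cite{harsanyi}. That two moments suffice after a perturbation was exploited by Cheng, Diakonikolas and Stewart \cite{cds}. Theorem~\ref{thm:rate} uses methods from discrepancy theory \cite{lsv,mnt}, including the balancing criterion with which Guo, Fang and Lu \cite{gfl} proved the Koml\'os conjecture. The first three theorems do not depend on these methods.

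\section{Definitions and results}
\subsection{Networks}
A \emph{network} $G$ is a simple undirected graph on $[n]$ with no isolated vertices. We write $A$ for its adjacency matrix, $d_i$ for the degree of $i$, and $d=\max_i d_i$. The network is \emph{$K$-balanced} if $d_i\geq d/K$ for all $i$.

Let $\mu_G$ be the empirical distribution of the $n$ eigenvalues of $A/\sqrt d$. Its second moment is at most $1$, since $\operatorname{tr}A^2\leq nd$. Define
\[
r_G(t)=n\,\mu_G(\{x:|x|>t\}),\qquad \theta(G)=\int|x|\,\mathrm d\mu_G(x)\in(0,1].
\]
The number $n\sqrt d\,\theta(G)$ is known as the energy of $G$.

Matrices act on $n$-tuples of vectors by $(Ax)_i=\sum_jA_{ij}x_j$. Unmarked norms are Euclidean, also for matrices and tuples. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Locally anonymous games}
Let $\Delta\subset\R^k$ be the simplex of mixed strategies, with vertices $e_1,\ldots,e_k$ and centre $u$. For $a\in[k]^n$, the vector $N_i(a)=\sum_jA_{ij}e_{a_j}$ counts the actions of the neighbours of $i$. A \emph{$k$-action game on $G$}, or a locally anonymous game, is a map $g\colon[k]^n\to[0,1]^n$ in which each $g_i(a)$ depends only on $a_i$ and $N_i(a)$. Games on the complete graph are the usual anonymous games. A profile $\sigma\in\Delta^n$ is an \emph{$\epsilon$-Nash equilibrium} if no player can gain more than $\epsilon$ by deviating.

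\subsection{Perturbation}
For $0<\delta<1$ and $\tau\in\Delta^n$, put $\tau_i^\delta=(1-\delta)\tau_i+\delta u$. If $\tau_i$ is pure, $\tau_i^\delta$ is a \emph{$\delta$-perturbed pure strategy} in the sense of \cite{pss}. Let $\epsilon^*(G,k)$ be the infimum of the numbers $\epsilon$ for which there is a $\delta$ such that every $k$-action game on $G$ has an $\epsilon$-Nash equilibrium in $\delta$-perturbed pure strategies.

\subsection{The amount of randomisation}
For $\sigma\in\Delta^n$ and $0\leq\epsilon<1/k$, let
\[
\dim_\epsilon\sigma=\sum_{i=1}^n\bigl(|\{\ell\in[k]:\sigma_{i\ell}>\epsilon\}|-1\bigr).
\]
Thus $\dim_0\sigma$ is the dimension of the smallest face of $\Delta^n$ containing $\sigma$, and $\dim_\epsilon\sigma$ disregards trembles. The number of players who give probability above $\epsilon$ to two or more actions lies between $\dim_\epsilon\sigma/(k-1)$ and $\dim_\epsilon\sigma$. We study
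\[
R(G,k,\epsilon)=\max_g\ \min_\sigma\ \dim_\epsilon\sigma,
\]
where $g$ ranges over the $k$-action games on $G$ and $\sigma$ over the $\epsilon$-Nash equilibria of $g$. This quantity is non-increasing in $\epsilon$.

\subsection{Our results}
The first theorem constructs equilibria with little randomisation.
\begin{thm}\label{thm:upper}
For every $k\geq2$, $K\geq1$, $\epsilon\in(0,1/k)$ and $\eta>0$ there are $t>0$ and $d_0$ with the following property. If $G$ is $K$-balanced and $d\geq d_0$, then every $k$-action game on $G$ has an $\epsilon$-Nash equilibrium $\tau^{\epsilon/2}$ with
\[
\dim_0\tau\leq(k-1)\,r_G(t)+\eta n.
\]
In particular, $R(G,k,\epsilon)\leq(k-1)\,r_G(t)+\eta n$.
\end{thm}

The converse needs no assumption on the degrees.
\begin{thm}\label{thm:lower}
For every $k\geq2$, $t>0$ and $\eta>0$ there is an $\epsilon\in(0,1/k)$ such that, for every network $G$,
\[
R(G,k,\epsilon)\geq\kappa\,r_G(t)-\eta n,
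\]
where $\kappa=k-1$ if $k$ is odd or $G$ is bipartite, and $\kappa=k-2$ otherwise.
\end{thm}

Together they give the limit law. The measures $\mu_G$ form a tight family, so the convergence assumed below always holds along a subsequence.
\begin{thm}\label{thm:limit}
Fix $k\geq2$ and $K\geq1$. Let $G_m$ be $K$-balanced networks on $n_m$ players whose degrees tend to infinity, and suppose that $\mu_{G_m}\to\mu$ weakly. If $k$ is odd or all the $G_m$ are bipartite, then
\[
\lim_{\epsilon\to0}\liminf_{m\to\infty}\frac{R(G_m,k,\epsilon)}{n_m}
=\lim_{\epsilon\to0}\limsup_{m\to\infty}\frac{R(G_m,k,\epsilon)}{n_m}
=(k-1)\bigl(1-\mu(\{0\})\bigr).
\]
Otherwise both limits lie between $(k-2)(1-\mu(\{0\}))$ and $(k-1)(1-\mu(\{0\}))$. In particular, for $k\geq3$ they vanish if and only if $\mu(\{0\})=1$.
\end{thm}

For complete graphs the limit is $0$. For hypercubes $\mu$ is the standard normal distribution, and the limit takes its largest possible value, $k-1$. If each vertex of the hypercube is replaced by $s$ players with identical neighbourhoods, the limit is $(k-1)/s$.

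On vertex-transitive networks the condition $\mu(\{0\})=1$, which is equivalent to $\theta(G_m)\to0$, suffices to purify every player. The last theorem gives the rate.
\begin{thm}\label{thm:rate}
Let $k\geq3$, $\theta=\theta(G)$ and $L=\log(e/\theta)$. For every network $G$,
\[
\epsilon^*(G,k)\geq c\,\max\bigl\{(\theta/L)^{2/3},\,d^{-1/3}\bigr\}.
\]
If $G$ is vertex-transitive, then
\[
\epsilon^*(G,k)\leq Ck\,\theta^{2/3}L^{1/3}.
\]
\end{thm}

For example, place the players on a two-dimensional discrete torus, sufficiently large relative to $d$, and join each of them to the others in a square or in a disc centred at her. By the classical estimates of Lebesgue constants \cite{liflyand}, $\theta\sqrt d$ has order $\log^2d$ for squares and $d^{1/4}$ for discs. For fixed $k\geq 3$ the optimal error is therefore $d^{-1/3+o(1)}$ in the first case and $d^{-1/6+o(1)}$ in the second.

\section{Preliminaries}
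\subsection{Perturbed counts}
For $\sigma\in\Delta^m$, let $N(\sigma)\in\mathbb Z^k$ be the random vector that counts the actions of $m$ players who play $\sigma$ independently. We write $d_{TV}$ for the total variation distance. The following bound follows from the identification of the Lipschitz constant with a total variation distance in \cite{pss} and from Theorem 3 there.

\begin{lem}[\cite{pss}]\label{lem:pss}
If $k\geq3$ and $a,b\in[k]^m$ differ in one coordinate, then $d_{TV}(N(a^\delta),N(b^\delta))\leq C\sqrt{k/(\delta m)}$.
\end{lem}

We also need to know that a perturbed count is nearly determined by two moments. Quantitative statements of this kind are known (see \cite{cds}). We prove the qualitative form that we use.

\begin{lem}\label{lem:moments}
For every $k\geq2$, $\delta\in(0,1)$ and $\epsilon>0$ there is a $\beta>0$ such that the following holds. If $m\geq1/\beta$ and $\tau,\tau'\in\Delta^m$ satisfy
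\[
\Bigl\|\sum_j(\tau_j-\tau'_j)\Bigr\|\leq\beta\sqrt m,\qquad
\Bigl\|\sum_j(\tau_j\tau_j^\top-\tau'_j{\tau'_j}^{\top})\Bigr\|\leq\beta m,
\]
then $d_{TV}(N(\tau^\delta),N({\tau'}^\delta))\leq\epsilon$.
\end{lem}
\begin{proof}
Suppose there is a sequence of counterexamples with $\beta\to0$, so that $m\to\infty$. Let $X$ and $X'$ consist of the first $k-1$ coordinates of the two counts. The hypotheses give $(EX-EX')/\sqrt m\to0$ and $(\operatorname{Cov}X-\operatorname{Cov}X')/m\to0$. Passing to a subsequence, both covariance matrices, divided by $m$, converge to some $\Sigma$.

Each summand $Y$ of $X$ takes each of the values $0,e_1,\ldots,e_{k-1}$ with probability at least $\delta/k$. Hence, for $\omega\in[-\pi,\pi]^{k-1}$,
\[
\bigl|Ee^{\mathrm i\ip\omega Y}\bigr|^2\leq1-2(\delta/k)^2\sum_\ell(1-\cos\omega_\ell)\leq e^{-2\alpha\|\omega\|^2},
\]
where $\alpha=\alpha(k,\delta)>0$. So the characteristic function of $(X-EX)/\sqrt m$ is bounded by $e^{-\alpha\|\omega\|^2}$ on $\sqrt m[-\pi,\pi]^{k-1}$. By the central limit theorem it converges pointwise to $e^{-\omega^\top\Sigma\omega/2}$. In particular $\Sigma$ is positive definite. Let $\phi_\Sigma$ be the corresponding normal density. Fourier inversion and dominated convergence give
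\[
\sup_{x\in\mathbb Z^{k-1}}\Bigl|m^{(k-1)/2}P(X=x)-\phi_\Sigma\Bigl(\frac{x-EX}{\sqrt m}\Bigr)\Bigr|\to0,
\]
and the same holds for $X'$. Therefore $|P(X=x)-P(X'=x)|=o(m^{-(k-1)/2})$ uniformly in $x$. By Chebyshev's inequality, a single set of $\mathcal O(m^{(k-1)/2})$ lattice points carries all but $\epsilon/2$ of the mass of each distribution. Thus $d_{TV}(X,X')\leq\epsilon/2+o(1)$, a contradiction.
\end{proof}

\subsection{Vector balancing}
This subsection is used only for Theorem~\ref{thm:rate}. The next lemma is Corollary 2.3 of \cite{gfl} after a linear change of variables.

\begin{lem}[\cite{gfl}]\label{lem:gfl}
Let $\Omega\subset\R^m$ be bounded, open, convex and symmetric about the origin. Let $f$ be a continuously differentiable probability density on $\R^m$ that vanishes outside $\Omega$. Suppose that $\int|\partial_vf|\leq|v|_\circ$ for all $v$, where the norm $|\cdot|_\circ$ comes from an inner product. Then every finite list of vectors with $|v_j|_\circ\leq1/3$ can be given signs so that $\sum_j\pm v_j\in\Omega$.
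\end{lem}

We deduce a form of the factorisation bound of Matou\v sek, Nikolov and Talwar \cite{mnt} that does not involve the dimension. The cosine cutoff in the proof is adapted from the density used in \cite{sv,gfl}.

\begin{lem}\label{lem:balance}
Let $U$ be a matrix whose rows have norm at most $1$, and let $T\geq1$. Every finite list of vectors $v_j=Uw_j$ with $\|w_j\|\leq1$ and $\|v_j\|\leq T$ can be given signs so that $\|\sum_j\pm v_j\|_\infty\leq C\sqrt{\log(eT)}$.
\end{lem}
\begin{proof}
Put $\Sigma=I+UU^\top$, so that $\Sigma_{ll}\leq2$ and $v_j^\top\Sigma^{-1}v_j\leq1$. Let $b=\sqrt{1+4\log(5T^2)}$. Define $\psi(y)$ to be $1$ for $|y|\leq b$, to be $\cos^2(\pi(|y|-b)/2)$ for $b<|y|<b+1$, and to be $0$ otherwise. This function is log-concave, and $-\psi\cdot(\log\psi)''=\pi^2/2$ for $b<|y|<b+1$. Let $f$ be the probability density proportional to $e^{-x^\top\Sigma^{-1}x/2}\prod_l\psi(x_l)$.

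The gradient of $f$ is Lipschitz and compactly supported, so $\int\partial_v^2f=0$. With expectations taken under $f$, it follows that
\[
\Bigl(\int|\partial_vf|\Bigr)^2\leq E(\partial_v\log f)^2=-E\,\partial_v^2\log f=v^\top\Sigma^{-1}v+\sum_lJ_l\,v(l)^2,
\]
where $J_l=-E(\log\psi)''(x_l)$ and $v(l)$ is the $l$th coordinate of $v$.

The density of $x_l$ is proportional to $\psi(y)e^{-y^2/(2\Sigma_{ll})}h(y)$. Here $h(y)$ is the conditional expectation of $\prod_{l'\neq l}\psi(Z_{l'})$ given $Z_l=y$, for $Z\sim\mathcal N(0,\Sigma)$. The function $h$ is even, and it is log-concave by Pr\'ekopa's theorem, so it is non-increasing in $|y|$. Comparing the integrals over $b<|y|<b+1$ and over $|y|\leq1$ gives
\[
J_l\leq\tfrac{\pi^2}2e^{-(b^2-1)/4}\leq T^{-2}.
\]
Thus Lemma~\ref{lem:gfl} applies with $|v|_\circ^2=v^\top\Sigma^{-1}v+\|v\|^2/T^2$ and with $\Omega$ the open cube of half-side $b+1$. Since $|v_j|_\circ\leq\sqrt2$, some signed sum has maximum norm at most $3\sqrt2(b+1)$.
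\end{proof}

\section{Proofs}
Throughout, $H=\{v\in\R^k:\sum_\ell v_\ell=0\}$.

\subsection{Proof of Theorem~\ref{thm:upper}}
The next lemma says that if all the payoffs together have only $q$ degrees of freedom, then $q$ dimensions of randomisation suffice.

\begin{lem}\label{lem:dimension}
Let $W$ be a finite union of linear subspaces of a Euclidean space, each of dimension at most $q$. Let $\hat y\colon\Delta^n\to W$ be continuous and let $F\colon W\to\R^{n\times k}$ be Lipschitz. For every $\epsilon>0$ there is a $\tau\in\Delta^n$ such that $\dim_0\tau\leq q$ and
\[
F_{i\ell}(\hat y(\tau))\geq\max_{\ell'}F_{i\ell'}(\hat y(\tau))-\epsilon\qquad\text{whenever }\tau_{i\ell}>0.
\]
\end{lem}
\begin{proof}
For a tuple $S=(S_1,\ldots,S_n)$ of non-empty subsets of $[k]$, let $Z_S$ be the space of all $v\in\R^{n\times k}$ such that each $v_i$ is constant on $S_i$. Its codimension is $\sum_i(|S_i|-1)$. Call $S$ large if this exceeds $q$. For large $S$, the set
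\[
Z_S-F(W)=\{z-F(w):z\in Z_S,\ w\in W\}
\]
is a finite union of Lipschitz images of spaces of dimension less than $nk$, so it has measure zero. Choose $b\in[0,\epsilon]^{n\times k}$ outside all these sets.

By Kakutani's theorem there is a $\tau$ such that each $\tau_i$ is supported on the maximisers of $\ell\mapsto F_{i\ell}(\hat y(\tau))+b_{i\ell}$. This gives the required inequality. Moreover, for $S_i=\supp\tau_i$ we have $F(\hat y(\tau))+b\in Z_S$, so $b\in Z_S-F(W)$. Hence $S$ is not large.
\end{proof}

Put $\delta=\epsilon/2$ and $\epsilon_1=\epsilon/10$. Let $\beta$ be the constant of Lemma~\ref{lem:moments} for $(k,\delta,\epsilon_1)$, divided by $K$, and put $\rho=\epsilon_1\beta$. Choose $t>0$, and then $d_0\geq1/\beta$, so that
\begin{equation}\label{eq:choice}
\frac{4k^2t^2}{\rho^2}+\frac{k^2}{t^2d_0}\leq\eta.
\end{equation}

Fix a game on $G$. Let $U_{i\ell}(\tau)$ be the payoff of player $i$ from the pure action $\ell$ when the others play $\tau^\delta$. Define
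\[
y_i(\tau)=\Bigl(\frac1{\sqrt d}\sum_jA_{ij}(\tau_j-u),\ \frac1d\sum_jA_{ij}\tau_j\tau_j^\top\Bigr)\in H\times\R^{k\times k}.
\]
For all $\tau$ and $\tau'$,
\begin{equation}\label{eq:almost}
|U_{i\ell}(\tau)-U_{i\ell}(\tau')|\leq\epsilon_1+\|y_i(\tau)-y_i(\tau')\|/\beta.
\end{equation}
Indeed, if $\|y_i(\tau)-y_i(\tau')\|\leq\beta$ this is Lemma~\ref{lem:moments} applied to the $d_i\geq d/K$ neighbours of $i$, and otherwise the right-hand side exceeds $1$. For $z\in(H\times\R^{k\times k})^n$ set
\[
F_{i\ell}(z)=\min_{\tau\in\Delta^n}\bigl\{U_{i\ell}(\tau)+\|z_i-y_i(\tau)\|/\beta\bigr\}.
\]
This is a $(1/\beta)$-Lipschitz function of $z_i$, and \eqref{eq:almost} gives $|F_{i\ell}(y(\tau))-U_{i\ell}(\tau)|\leq\epsilon_1$.

We now replace $y(\tau)$ by a nearby point in a set of low dimension. Let $P_1$ and $P_2$ be the spectral projections of $A$ onto the eigenvalues of absolute value above $t\sqrt d$ and above $td$, respectively. The rank of $P_1$ is $r_G(t)$. The rank of $P_2$ is at most $n/(t^2d)$, because $\operatorname{tr}A^2\leq nd$. Obtain $y^0(\tau)$ from $y(\tau)$ by applying $P_1$ to the tuple of first components and $P_2$ to the tuple of second components. Then $y^0(\tau)$ lies in a fixed subspace of dimension at most $(k-1)r_G(t)+k^2n/(t^2d)$. Since $\|\tau_j-u\|\leq1$ and $\|\tau_j\tau_j^\top\|\leq1$,
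\begin{equation}\label{eq:residual}
\sum_i\|y_i(\tau)-y_i^0(\tau)\|^2\leq2t^2n.
\end{equation}

This bounds the error only on average, while an equilibrium requires a bound for every player. Let $\hat y_i(\tau)$ be the point nearest to $y_i^0(\tau)$ in the closed ball of radius $\rho$ about $y_i(\tau)$. The map $\hat y$ is continuous, and for all $i$, $\ell$ and $\tau$,
\begin{equation}\label{eq:surrogate}
|F_{i\ell}(\hat y(\tau))-U_{i\ell}(\tau)|\leq\epsilon_1+\rho/\beta=2\epsilon_1.
\end{equation}
By \eqref{eq:residual}, $\hat y_i(\tau)\neq y_i^0(\tau)$ for at most $2t^2n/\rho^2$ players. The set of these players depends on $\tau$, but there are only finitely many such sets, and each player in one of them adds at most $2k^2$ dimensions. So $\hat y$ takes values in a finite union of subspaces of dimension at most
\[
(k-1)r_G(t)+\frac{k^2n}{t^2d}+\frac{4k^2t^2n}{\rho^2}\leq(k-1)r_G(t)+\eta n,
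\]
by \eqref{eq:choice}.

Lemma~\ref{lem:dimension}, with $\epsilon_1$ in place of $\epsilon$, yields a profile $\tau$ with the required bound on $\dim_0\tau$. By \eqref{eq:surrogate}, every action in $\supp\tau_i$ is within $5\epsilon_1=\epsilon/2$ of a best response to $\tau^\delta$. A player's own tremble costs her at most $\delta=\epsilon/2$, so $\tau^\delta$ is an $\epsilon$-Nash equilibrium. Finally, $\dim_\epsilon\tau^\delta\leq\dim_0\tau$, since actions outside $\supp\tau_i$ have probability $\delta/k<\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We construct a game whose approximate equilibria must agree with a target profile $p$ along the large eigenvalues of $A$. We then show that, for a random $p$, no profile near a face of low dimension can do so. We may assume that $\kappa>0$.

Choose a subspace $H_0\subset H$ of dimension $\kappa$, and let $\Pi$ be the orthogonal projection of $\R^k$ onto it. There are linear maps $Q_1,\ldots,Q_n$ of $\R^k$, with range $H_0$, such that
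\begin{equation}\label{eq:Q}
\|Q_iv\|=\|\Pi v\|\ \text{ for all }v,\qquad Q_j^\top=-Q_i\ \text{ whenever }A_{ij}=1.
\end{equation}
If $G$ is bipartite, take $Q_i=\Pi$ on one side and $Q_i=-\Pi$ on the other. Otherwise $\kappa$ is even, and we take $Q_i=J\Pi$ for all $i$, where $J$ is a skew-symmetric isometry of $H_0$. For $k=3$ this last map is, up to scale, the payoff matrix of rock--paper--scissors.

Let $\mathcal C\subset H_0$ be a cube of side $k^{-2}$ centred at the origin. If $p_i\in u+\mathcal C$, then $p_i\in\Delta$ and all its coordinates are at least $1/(2k)$. Given $p\in(u+\mathcal C)^n$ and $\epsilon>0$, define a game on $G$ by
\[
g^p_i(a)=\frac12+\frac12\,\varphi_{a_i}\Bigl(\sqrt{\epsilon/d}\ Q_i\bigl(N_i(a)-(Ap)_i\bigr)\Bigr),\qquad
\varphi(w)=\frac{w}{\sqrt{1+\|w\|^2}}.
\]
Write $M=A/\sqrt d$.

\begin{lem}\label{lem:pin}
Let $\epsilon\leq1/(32k^2)$, let $\sigma$ be an $\epsilon$-Nash equilibrium of $g^p$, and put $z_i=\Pi(M(\sigma-p))_i$. Then $\sum_i\|z_i\|\leq32k^2\sqrt\epsilon\,n$.
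\end{lem}
\begin{proof}
Under $\sigma$, the argument of $\varphi$ in $g_i^p$ has mean $w_i=\sqrt\epsilon\,Q_i(M(\sigma-p))_i$. By independence, its mean squared distance from $w_i$ is at most $\epsilon d_i/d\leq\epsilon$. Direct differentiation shows that the Hessian of each $\varphi_\ell$ has operator norm at most $6$. By Taylor's theorem, the expectation of $\varphi_\ell$ is therefore within $3\epsilon$ of $\varphi_\ell(w_i)$. The equilibrium condition gives $\max_\ell\varphi_\ell(w_i)-\ip{\sigma_i}{\varphi(w_i)}\leq8\epsilon$, and hence
\begin{equation}\label{eq:regret}
\max_\ell w_{i\ell}-\ip{\sigma_i}{w_i}\leq8\epsilon(1+\|w_i\|).
\end{equation}
On the other hand, $w_i\in H$ and $p_{i\ell}\geq1/(2k)$, so
\begin{equation}\label{eq:interior}
\max_\ell w_{i\ell}-\ip{p_i}{w_i}\geq\frac{\max_\ell w_{i\ell}-\min_\ell w_{i\ell}}{2k}\geq\frac{\|w_i\|}{2k^2}.
\end{equation}
By \eqref{eq:Q}, the two terms that each edge contributes to $\sum_i\ip{\sigma_i-p_i}{w_i}$ cancel. So the left-hand sides of \eqref{eq:regret} and \eqref{eq:interior} have the same sum over $i$. Since $8\epsilon\leq1/(4k^2)$, we obtain $\sum_i\|w_i\|\leq32k^2\epsilon n$. It remains to note that $\|w_i\|=\sqrt\epsilon\|z_i\|$.
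\end{proof}

Put $\rho=\epsilon^{1/4}/t+2k\epsilon$. Fix $\epsilon\leq1/(32k^2)$, depending only on $k$, $t$ and $\eta$, so small that
\begin{equation}\label{eq:small}
32k^3\epsilon^{1/4}\leq\frac\eta2,\qquad 2^{k+1}(3k^2)^k\Bigl(\frac{2e\rho^2}\eta\Bigr)^{\eta/4}<1.
\end{equation}
Call $p$ \emph{bad} if $g^p$ has an $\epsilon$-Nash equilibrium $\sigma$ with $\dim_\epsilon\sigma\leq\kappa r_G(t)-\eta n$. It suffices to find a $p$ that is not bad.

Let $V\subset H_0^n$ be the tensor product of $H_0$ with the span of the eigenvectors of $M$ whose eigenvalues exceed $t$ in absolute value. Then $\dim V=\kappa r_G(t)$, and the restriction of $M$ to $V$ has an inverse $M^{-1}$ of operator norm at most $1/t$.

Suppose that $p$ is bad, as witnessed by $\sigma$, and let $z$ be as in Lemma~\ref{lem:pin}. Define
\[
S_i=\{\ell:\sigma_{i\ell}>\epsilon\},\qquad I=\{i:\|z_i\|>\epsilon^{1/4}\}.
\]
By Lemma~\ref{lem:pin} and \eqref{eq:small}, $\kappa|I|\leq\eta n/2$. The space $T=\{v\in H^n:\supp v_i\subset S_i\text{ for all }i\}$ has dimension $\dim_\epsilon\sigma$. Therefore
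\[
W=\{v\in V:\ v\perp T,\ (M^{-1}v)_i=0\text{ for all }i\in I\}
\]
has dimension at least $\eta n/2$.

Let $x_i=e_{\min S_i}$, and obtain $\tau_i$ from $\sigma_i$ by moving the mass outside $S_i$ to the action $\min S_i$. Then $\tau-x\in T$ and $\|\sigma-\tau\|\leq2k\epsilon\sqrt n$. For a unit vector $v\in W$, the symmetry of $M$ gives $\ip v{\sigma-p}=\ip{M^{-1}v}z$. Only players outside $I$ contribute to this inner product, so
\[
|\ip v{p-x}|=|\ip v{p-\tau}|\leq|\ip{M^{-1}v}z|+\|\sigma-\tau\|\leq\rho\sqrt n.
\]
Writing $P_W$ for the orthogonal projection onto $W$, we conclude that
\begin{equation}\label{eq:ball}
\|P_W(p-x)\|\leq\rho\sqrt n.
\end{equation}
The pair $(W,x)$ is determined by $S_1,\ldots,S_n$ and $I$. It thus belongs to a list of at most $2^{(k+1)n}$ pairs that does not depend on $p$.

Now choose $p$ uniformly from $(u+\mathcal C)^n$, and fix a pair in the list with $m=\dim W\geq\eta n/2$. The density of $(p_i-u)_i$ on $H_0^n$ is at most $(3k^2)^{kn}$ times the standard normal density. Under the standard normal distribution on $W$, a ball of radius $s$ has probability at most $(2\pi)^{-m/2}$ times its volume, and hence at most $(es^2/m)^{m/2}$. So \eqref{eq:ball} has probability at most
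\[
(3k^2)^{kn}\Bigl(\frac{e\rho^2n}m\Bigr)^{m/2}\leq(3k^2)^{kn}\Bigl(\frac{2e\rho^2}\eta\Bigr)^{\eta n/4}.
\]
Summing over the list and using \eqref{eq:small}, we find that $p$ is bad with probability less than $1$. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}
The limits in $\epsilon$ exist by monotonicity. For each $t>0$, weak convergence gives
\[
\mu(\{|x|>t\})\leq\liminf_m\frac{r_{G_m}(t)}{n_m}\leq\limsup_m\frac{r_{G_m}(t)}{n_m}\leq1-\mu(\{0\}).
\]
By Theorem~\ref{thm:upper}, both limits in the statement are at most $(k-1)(1-\mu(\{0\}))+\eta$ for every $\eta>0$. By Theorem~\ref{thm:lower}, both are at least $\kappa\,\mu(\{|x|>t\})-\eta$ for all $t,\eta>0$, with $\kappa=k-1$ in the first case of the theorem and $\kappa=k-2$ in the second. Let $t$ and $\eta$ tend to $0$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}
We begin with the upper bound. The rounding below follows the binary method of Lov\'asz, Spencer and Vesztergombi \cite{lsv}.

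\begin{lem}\label{lem:round}
Let $G$ be vertex-transitive. For every $\sigma\in\Delta^n$ there is an $a\in[k]^n$ such that, for all $i$, we have $a_i\in\supp\sigma_i$ and $\|N_i(a)-(A\sigma)_i\|_\infty\leq C\theta\sqrt{dL}$.
\end{lem}
\begin{proof}
The matrix $|A|=(A^2)^{1/2}$ commutes with the automorphisms of $G$, so all its diagonal entries equal $\gamma=\theta\sqrt d$. Write $A=UV$ with $U=|A|^{1/2}$ and $V=\sgn(A)|A|^{1/2}$. The rows of $U$ and the columns of $V$ have norm $\sqrt\gamma$. For a player $j$ and actions $\ell\neq\ell'$, the vector
\[
A_{\cdot j}\otimes(e_\ell-e_{\ell'})=(U\otimes I_k)\bigl(V_{\cdot j}\otimes(e_\ell-e_{\ell'})\bigr)
\]
has norm $\sqrt{2d}$. Divide by $\sqrt2\gamma$ and apply Lemma~\ref{lem:balance} with $T=1/\theta$. It follows that every list of such vectors has a signed sum of maximum norm at most $b=C\gamma\sqrt L$.

Suppose that all the entries of $\sigma$ are multiples of $2^{-q}$, where $q\geq1$. Each $\sigma_j$ has an even number of entries that are odd multiples of $2^{-q}$. Pair them up. For each pair $\{\ell,\ell'\}$, add $\pm2^{-q}(e_\ell-e_{\ell'})$ to $\sigma_j$, choosing the signs for all the players together as above. The result is a mixed profile whose entries are multiples of $2^{-q+1}$. No support grows, and no entry of $A\sigma$ moves by more than $2^{-q}b$. After $q$ such steps the profile is pure, and the total movement is at most $b$.

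A general $\sigma$ is a limit of dyadic profiles with no larger supports. Some pure profile is the rounding of infinitely many of them, and it has the required properties.
\end{proof}

Fix a game and a value of $\delta$. Let $f_{i\ell}(z)$ be the payoff of $i$ from action $\ell$ when her neighbours play the $\delta$-perturbations of pure actions with count vector $z$. By Lemma~\ref{lem:pss}, $f_{i\ell}$ is $C\sqrt{k/(\delta d)}$-Lipschitz in the $\ell_1$ norm. As in \cite{as}, extend it to $\R^k$ with the same constant, and use Kakutani's theorem to find a $\sigma$ such that each $\sigma_i$ is supported on the maximisers of $\ell\mapsto f_{i\ell}((A\sigma)_i)$. Round $\sigma$ to $a$ by Lemma~\ref{lem:round}. In $a^\delta$ no player can gain more than
\[
\delta+Ck^{3/2}\theta\sqrt{L/\delta}.
\]
Take $\delta=k\theta^{2/3}L^{1/3}$ if this is less than $1$; otherwise there is nothing to prove. This establishes the upper bound.

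For the lower bound, let $G$ be any network. Let $D$ be the maximum of $|\det B|^{1/r}$ over all $r\geq1$ and all $r\times r$ submatrices $B$ of $A$ whose sets of rows and columns are disjoint. A single edge gives $D\geq1$, and Hadamard's inequality gives $D\leq\sqrt d$. The next lemma adapts an argument of \cite{mnt}.

\begin{lem}\label{lem:minor}
$D\geq c\,\theta\sqrt d/L$.
\end{lem}
\begin{proof}
For $S\subset[n]$, let $A_S$ agree with $A$ on $S\times([n]\setminus S)$ and vanish elsewhere. The average of $A_S$ over all $S$ is $A/4$. Since the sum of the singular values is a norm, some $A_S$ has singular values $s_1\geq\cdots\geq s_n$ with $\sum_ls_l\geq\theta n\sqrt d/4$. By the Cauchy--Binet formula, $(s_1\cdots s_l)^2$ is at most the sum of the squares of the $l\times l$ minors of $A_S$, which is at most $\binom nl^2D^{2l}$. Hence $s_l\leq enD/l$.

Since $\sum_ls_l^2\leq nd$, the terms with $l\leq l_0=\theta^2n/64$ contribute at most $\theta n\sqrt d/8$ to $\sum_ls_l$. Therefore
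\[
\frac{\theta n\sqrt d}8\leq enD\sum_{l_0<l\leq n}\frac1l\leq enD\bigl(1+\log(64/\theta^2)\bigr).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:game}
Let $k\geq3$ and $\delta\leq1/2$. If every $k$-action game on $G$ has an $\epsilon$-Nash equilibrium in $\delta$-perturbed pure strategies, then $\epsilon\geq c\min\{1,D/\sqrt{\delta d}\}$.
\end{lem}
\begin{proof}
We may assume that $\epsilon<1/8$. If $a^\delta$ is an $\epsilon$-Nash equilibrium, then each $a_i$ is within $2\epsilon<1/4$ of a best response. In both games below there are disjoint sets $X$ and $Y$ of active players. The players in $X$ earn at least $1/4$ from actions $1$ and $3$, and those in $Y$ earn at least $1/4$ from actions $2$ and $3$. The remaining players earn $1$ from action $3$. All other actions pay $0$ and are therefore not chosen. So $a$ is described by the indicators $x_i$ of $a_i=1$, for $i\in X$, and $y_j$ of $a_j=2$, for $j\in Y$. We write $N_{i\ell}$ for the realised number of neighbours of $i$ who play $\ell$.

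\emph{Case 1: $D<2000$.} Let $X=\{i\}$ and $Y=\{j\}$, where $i$ and $j$ are adjacent. The neighbours of $i$ other than $j$ contribute to $N_{i2}$ a variable $Z\sim\mathrm{Binomial}(d_i-1,\delta/k)$. If $z$ is a mode of $Z$, Chebyshev's inequality gives $P(Z=z)\geq c/(1+\sqrt{\delta d})$. Let action $1$ pay player $i$ the amount $3/4$ if $N_{i2}>z$, and $1/4$ otherwise. Its expected payoff is larger by $(1-\delta)P(Z=z)/2$ when $y_j=1$ than when $y_j=0$. Let action $3$ pay the average of these two values. Define the payoffs of $j$ in the same way from $N_{j1}$, with $3/4$ and $1/4$ interchanged. Then $i$ prefers $x_i=y_j$ and $j$ prefers $y_j\neq x_i$. One of them falls short of a best response by at least $c/(1+\sqrt{\delta d})$, as required.

\emph{Case 2: $D\geq2000$.} Let $B$ be an $r\times r$ submatrix attaining $D$, with rows $X$ and columns $Y$. We use the volume argument of \cite{lsv}. The image of $[1/4,3/4]^X$ under $B^\top$ has volume $(D/2)^r$. The $2^r$ balls of $\ell_1$-radius $rD/(8e)$ about the points $B^\top x$, $x\in\{0,1\}^X$, have smaller total volume, since $r!>(r/e)^r$. So there is a $p\in[1/4,3/4]^X$ such that
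\begin{equation}\label{eq:far}
\|B^\top(x-p)\|_1\geq rD/22\qquad\text{for all }x\in\{0,1\}^X.
\end{equation}
Let $q=(1/2,\ldots,1/2)$. Action $3$ pays $1/2$ to every active player. Action $1$ of $i\in X$ and action $2$ of $j\in Y$ pay, respectively,
\begin{gather*}
\tfrac12+\tfrac14\sgn\bigl(N_{i2}-\delta d_i/k-(1-\delta)(Bq)_i\bigr),\\
\tfrac12-\tfrac14\sgn\bigl(N_{j1}-\delta d_j/k-(1-\delta)(B^\top p)_j\bigr).
\end{gather*}
Put $v=B(y-q)$ and $w=B^\top(x-p)$. Under $a^\delta$ the arguments of $\sgn$ have means $(1-\delta)v_i$ and $(1-\delta)w_j$, and variance at most $\delta d$.

Let $h=D/100$. We claim that $(2x_i-1)v_i\leq-h$ for some $i\in X$, or $(2y_j-1)w_j\geq h$ for some $j\in Y$. Otherwise
\[
-\tfrac34hr\leq\ip{x-p}v=\ip{y-q}w\leq hr-\tfrac12\|w\|_1,
\]
so that $\|w\|_1\leq7rD/200$, contrary to \eqref{eq:far}. Thus some active player has an argument $Z$ with $|EZ|\geq h/2\geq10$ and chooses the action that the sign of $EZ$ disfavours.

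Replacing $Z$ by $-Z$ if necessary, assume that $m=EZ\geq10$. The variable $Z$ is a constant plus a sum of independent Bernoulli variables. Let $s$ be its standard deviation and $\Phi$ the standard normal distribution function. If $s\leq m/2$, Chebyshev's inequality gives $P(Z>0)\geq3/4$. If $s>m/2$, the Berry--Esseen theorem gives
\[
P(Z>0)\geq\Phi(m/s)-\frac1s\geq\frac12+\frac m{5s}-\frac1s\geq\frac12+\frac m{10s}.
\]
In either case $E\sgn Z\geq c\min\{1,D/\sqrt{\delta d}\}$, and the player falls short of a best response by at least $\frac14E\sgn Z$.
\end{proof}

Finally, suppose that every game on $G$ has an $\epsilon$-Nash equilibrium in $\delta$-perturbed pure strategies. The game in which one action always pays $1$ and the others pay $0$ shows that $\delta\leq2\epsilon$. If $\delta>1/2$, then $\epsilon>1/4$. Otherwise Lemma~\ref{lem:game} gives $\epsilon\geq c\min\{1,D/\sqrt{2\epsilon d}\}$. Since $D\leq\sqrt d$, in both cases $\epsilon\geq c(D/\sqrt d)^{2/3}$. The two lower bounds of Theorem~\ref{thm:rate} now follow from Lemma~\ref{lem:minor} and from $D\geq1$. \qed

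\end{document}
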